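# A short proof of asymptotic linearity for the Patient Weighted While-Alive estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recurrent events are stopped by death, treatments can be compared through each patient's number of events per unit of time alive. Ragni, Martinussen and Scheike (2024) proposed an augmented inverse probability weighted estimator of the mean of this rate in randomized trials. Their main theorem gives its influence function, its normal limit and a consistent variance estimator. We give a short proof of all three statements. The Kaplan–Meier weights and the estimated time-varying augmentation together contribute a single inner product, and one integration by parts linearizes it. The proof uses only second moments and allows singular design matrices. It needs neither empirical process theory nor uniform convergence of the time-varying regression coefficients.

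## 1 Introduction

A patient who dies early has little time in which to be hospitalized, so a treatment that prolongs life may look harmful if events are merely counted. While-alive estimands address this by relating the number of events to the time survived (Schmidli et al., 2023). Mao (2023) developed inference for the exposure weighted version, which is a ratio of means. Ragni, Martinussen and Scheike (2024), henceforth RMS, treated the *Patient Weighted While-Alive* (PWWA) version, which is the mean of a ratio.

The RMS estimator is an augmented inverse probability weighted estimator (Robins and Rotnitzky, 1992). Its censoring augmentation is fitted by least squares, as in Bang and Tsiatis (2000), with a separate coefficient at each time point, as in Cortese and Scheike (2022, 2026). Theorem 4.1 of RMS gives its large sample behaviour.

The only proof of that theorem known to us is in Web Appendix B of RMS. It obtains an expansion for fixed coefficients by reference to Bang and Tsiatis (2000), finds the best coefficients by a variance calculation, and states without details that estimating them leaves the limit unchanged. This last step is the delicate one. The coefficient fitted at time $r$ uses outcomes observed after $r$, so it is not predictable. The matrix inverted to compute it also degenerates near time zero when the event count is a regressor, as Cortese and Scheike (2026) note. Estimated integrands of this kind are commonly handled by uniform convergence and a Donsker argument; see Mao (2026, Appendix C) for a related estimator.

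In this paper we work with the fitted values instead of the coefficients. Fitted values come from a hat matrix, which is symmetric, so the non-predictable outcomes can be taken outside the stochastic integral. The Kaplan–Meier correction has the same form, with the hat matrix of an intercept. What remains inside is a martingale in $\mathbb R^n$ whose mean squared length is bounded in $n$, because the hat matrices have bounded rank. One integration by parts then does the work of both the Bang–Tsiatis expansion and the passage to estimated coefficients.

Section 2 fixes the setting, Section 3 states the theorem, and Section 4 discusses the argument and its sources. The complete proof is in the Appendix.

## 2 The estimand and the observed data

The full data $Z$ of a patient consist of the time of death $T$, the recurrent event process $N$, a treatment $A\in\{0,1\}$ and baseline covariates $L$, which include an intercept. For a fixed time $t$, arm $a$ and known function $g$, the PWWA estimand is

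$$\psi=E\{E(Y\mid A=a,L)\},\qquad Y=g\{N(t\wedge T)/(t\wedge T)\}.$$

Observation is censored at a time $C$. Write

$$\widetilde T=T\wedge C,\quad \delta=I(T\le C),\quad J_r=I(\widetilde T\ge r),\quad N^C(r)=I(\widetilde T\le r,\ \delta=0).$$

Let $W_r\in\mathbb R^q$ be an observed covariate that equals a measurable function of $(r,Z)$ on $\{J_r=1\}$. RMS use $A$, $L$ and a function of the number of events before $r$. We observe $n$ i.i.d. patients under the following conditions.

**(C1)** $C$ is independent of $Z$ and has a continuous survival function $K=\exp(-\Lambda)$ with $K(0)=1$. There is a horizon $\tau$ with $T\le\tau$ and $K(\tau)>0$.

**(C2)** The propensity score $\pi(L)=P(A=1\mid L)=\operatorname{expit}(\alpha^\top L)$ is bounded away from 0 and 1.

**(C3)** $Y$, $L$ and, for each $r$, $J_rW_r$ have finite second moments, and $E(LL^\top)$ is nonsingular.

Condition (C1) is the independent censoring of RMS, with the horizon of their Web Appendix A. If survival can exceed the horizon, $T$ is read as the time of death truncated at $\tau\ge t$, which leaves $Y$ unchanged. Condition (C2) is automatic under simple randomization. Condition (C3) spells out the moments that the regressions and the variance presuppose.

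The censoring martingale is given by $dM=dN^C-J_r\,d\Lambda$. Integrals without limits are over $[0,\tau]$, and $\mathbb P_n$ denotes the sample mean.

## 3 Estimation and inference when treatment is randomized

Put

$$\rho=\frac{I(A=a)}{P(A=a\mid L)},\qquad b=\rho Y,\qquad \omega=1-\rho,\qquad U=\frac{\delta b}{K(T)}.$$

Let $\alpha_n$ be the logistic maximum likelihood estimator. Let $K_n$ and $\Lambda_n$ be the Kaplan–Meier and Nelson–Aalen estimators for censoring. Substituting $\alpha_n$ and $K_n$ above gives $\widehat\rho,\widehat b,\widehat\omega,\widehat U$. With $\overline W_r=\mathbb P_n(J_rW_r)/\mathbb P_nJ_r$, the RMS estimator is

$$\widehat\psi=\mathbb P_n\left[\widehat U+\widehat\omega\,\theta_n^\top L+\int\gamma_n(r)^\top(W_r-\overline W_r)\frac{dN^C(r)}{K_n(r)}\right],\tag{1}$$

where

$$\theta_n=-\{\mathbb P_n\widehat\omega^2LL^\top\}^{-1}\,\mathbb P_n(\widehat U\widehat\omega L),$$

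$$\gamma_n(r)=\{\mathbb P_nJ_r(W_r-\overline W_r)^{\otimes2}\}^{-}\,\mathbb P_n\{J_r\widehat U(W_r-\overline W_r)\}.$$

Here $x^{\otimes 2}=xx^\top$, and the superscript $-$ denotes the Moore–Penrose inverse.

Define $\overline w_r$, $\theta$ and $\gamma(r)$ by the same formulas, with $E,U,\omega$ in place of $\mathbb P_n,\widehat U,\widehat\omega$. Let $m(r)=E(b\mid T\ge r)$. Time-dependent population quantities are set to zero when $P(T\ge r)=0$. With $\dot\rho$ the gradient of $\rho$ in $\alpha$, put

$$\kappa=E\{\dot\rho\,(Y-\theta^\top L)\},\qquad \phi_\alpha=\big[E\{(A-\pi(L))^2LL^\top\}\big]^{-1}L\{A-\pi(L)\}.$$

The vector $\kappa$ is the mean gradient of $b+\omega\theta^\top L$, written $ED_\alpha V(\alpha)$ in RMS. The influence function is

$$\phi=U+\omega\theta^\top L-\psi+\kappa^\top\phi_\alpha+\int h\,dM,\qquad h(r)=J_r\,\frac{\gamma(r)^\top(W_r-\overline w_r)+m(r)}{K(r)}.\tag{2}$$

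The plug-in versions $\widehat\phi$ and $\widehat h$ use $\widehat\psi,\alpha_n,\theta_n,\gamma_n,\overline W_r,K_n,\Lambda_n$ and sample means. In them, $Y$ is replaced by $\delta Y/K_n(T)$ in $\kappa$, and $m(r)$ by the weighted mean $K_n(r-)\,\mathbb P_n(J_r\widehat U)/\mathbb P_nJ_r$.

**Theorem 3.1** (RMS, Theorem 4.1). *Under (C1)–(C3), $E\phi=0$, $E\phi^2<\infty$ and*

$$n^{1/2}(\widehat\psi-\psi)=n^{-1/2}\sum_{i=1}^n\phi_i+o_P(1).$$

*Hence $n^{1/2}(\widehat\psi-\psi)$ converges in distribution to $\mathcal N(0,E\phi^2)$. Moreover, $\mathbb P_n\widehat\phi^{\,2}\to E\phi^2$ in probability. The same statements hold if $\gamma_n$ and $\gamma$ are replaced throughout by $K_n\gamma_n$ and $K\gamma$.*

See the Appendix for the proof.

*Remarks*

(i) The last sentence of the theorem covers a discrepancy in RMS. Their displayed coefficient is $\gamma_n$. The variance minimizing coefficient in their proof is the least squares slope of $b$ on $W_r$ among survivors, which is $K(r)\gamma(r)$. The corresponding factor $K_n(r)$ does appear in Cortese and Scheike (2026). The theorem holds for either choice.

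(ii) Web Appendix B of RMS prints $\phi_\alpha$ with the opposite sign. We use the sign that makes it the influence function of $\alpha_n$, as they intend. Under simple randomization the sign is immaterial: the equations for $\theta$ reduce to $E\{\rho L(Y-\theta^\top L)\}=0$, and $\dot\rho$ is a constant multiple of $\rho L$, so $\kappa=0$.

## 4 Discussion

The expansion rests on two identities, the representation (A6) and the integration by parts (A9). Their remainders are controlled by the martingale isometry and by the law of large numbers at one fixed time. No inverse matrix has to be controlled uniformly in time. For this reason the proof needs no lower bound on eigenvalues, no regularity of the paths of $W_r$ or $\gamma(r)$, and no separate treatment of small risk sets. The same matrices give the consistency of the variance estimator, which RMS state without proof.

Several ingredients are classical.

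- The filtration that reveals the full data at time zero follows Zhao and Tsiatis (1997) and Bang and Tsiatis (2000).
- The martingale form of the weight $\delta/K(T)$ is due to Robins and Rotnitzky (1992).
- Equation (A4) is the usual Duhamel equation (Gill, 1980), and (A5) is a known consistency property (Wang, 1987).
- Writing a regression estimator with weights that do not involve the outcome is standard in survey sampling (Deville and Särndal, 1992).
- Leverages are used to control regression adjustment by Lei and Ding (2021).

What is added here is the reduction of both censoring corrections to one inner product with a martingale of bounded mean squared length, and the treatment of that product by parts.

## Appendix: Proof of Theorem 3.1

### A.1 Notation and standard facts

A patient-level symbol also denotes the vector of its $n$ sample values. A product of two such vectors without a transpose is taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The letter $c$ denotes constants that do not depend on $n$ or $r$. Let $R_r=\sum_iJ_{ir}$, with $1/R_r=0$ when $R_r=0$. For each $r$, either $R_r=0$ for all $n$ or $R_r\to\infty$, almost surely.

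Let $\mathcal F_r$ be generated by $Z_1,\dots,Z_n$ and by $N^C$ up to time $r$. By (C1), censoring times are almost surely untied, and the $M_i$ are orthogonal martingales with predictable variations $\int_0^r J_{is}\,d\Lambda(s)$. For a predictable matrix process $F$ with $n$ columns, the isometry for martingale integrals (Andersen et al., 1993, Chapter II) gives

$$E\Big(\Big\|\int_0^rF\,dM\Big\|^2\,\Big|\,\mathcal F_0\Big)\le\int E(\|F_s\|^2\mid\mathcal F_0)\,d\Lambda(s).\tag{A1}$$

For i.i.d. square integrable $X_i$ we have $\max_i X_i^2\le x+\sum_iX_i^2I(X_i^2>x)$ for every $x>0$. Hence

$$E\max_{i\le n}X_i^2=o(n).\tag{A2}$$

Like RMS, we use the standard expansion for logistic regression. If the model holds and $E(LL^\top)$ is finite and nonsingular, then $\alpha_n-\alpha=\mathbb P_n\phi_\alpha+o_P(n^{-1/2})$. This is a case of the expansion of convex M-estimators in Niemiro (1992).

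Let $\Pi_r=J_rJ_r^\top/R_r$. Let $H_r$ be the orthogonal projection onto the column space of the $n\times q$ matrix with rows $J_{ir}(W_{ir}-\overline W_r)^\top$. Both matrices are predictable and symmetric, and their rows and columns vanish outside the risk set. Also,

$$H_rJ_r=0,\qquad (H_r\widehat U)_i=J_{ir}\,\gamma_n(r)^\top(W_{ir}-\overline W_r).$$

The sum $Q_r=\Pi_r+H_r$ is the hat matrix of the regressors $(J_r,J_rW_r)$. Define

$$B_r=\Pi_r+\frac{H_r}{K(r)},\qquad e(r)=\int_0^rB_s\,dM(s)\in\mathbb R^n.$$

The squared norm and the trace of an orthogonal projection both equal its rank. Therefore $\|B_r\|\le c$ and $\operatorname{tr}B_r\le c$, and (A1) yields

$$E(\|e(r)\|^2\mid\mathcal F_0)\le c.\tag{A3}$$

### A.2 An exact representation

On $\{R_r>0\}$ we have $d\Lambda_n-d\Lambda=J_r^\top dM/R_r$. The product rule applied to $K_n/K$ thus gives, for $r\le\max_i\widetilde T_i$,

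$$1-\frac{K_n(r)}{K(r)}=\int_0^r\frac{K_n(s-)}{K(s)}\,\frac{J_s^\top dM(s)}{R_s}.\tag{A4}$$

By Doob's inequality and (A1), the supremum of the absolute value of the right side has second moment at most $c\int E(1/R_s)\,d\Lambda(s)$. This tends to zero by dominated convergence, so

$$\sup_{r\le\max_i\widetilde T_i}|K_n(r)/K(r)-1|=o_P(1).\tag{A5}$$

At a censoring time, $K_n(r)=K_n(r-)(1-1/R_r)$. Hence, with probability tending to one, $1/K_n(r)$ agrees at every censoring time with the bounded predictable process

$$k_r=1\big/\max\{K_n(r-)(1-1/R_r),\ K(\tau)/2\}.$$

On that event, the symmetry of $H_r$ and $H_rJ_r=0$ show that the integrals in (1) sum to

$$\int k_r(H_r\widehat U)^\top dN^C=\widehat U^\top\int k_rH_r\,dM.$$

Next, evaluate (A4) at $\widetilde T_i$, multiply by $\widehat U_i$ and sum over $i$:

$$\sum_i\widehat U_i-\sum_i\frac{\delta_i\widehat b_i}{K(T_i)}=\widehat U^\top\int\frac{K_n(r-)}{K(r)}\,\Pi_r\,dM.$$

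Adding the last two displays gives, with probability tending to one,

$$\widehat\psi=\mathbb P_n\Big\{\frac{\delta\widehat b}{K(T)}+\widehat\omega\,\theta_n^\top L\Big\}+\frac1n\,\widehat U^\top\widehat e,\qquad \widehat e=\int\Big\{\frac{K_n(r-)}{K(r)}\Pi_r+k_rH_r\Big\}dM.\tag{A6}$$

### A.3 The first term

The first term of (A6) involves only finite-dimensional estimates. We have $\rho=I(A=a)[1+\exp\{(1-2a)\alpha^\top L\}]$, so $|\dot\rho|\le c|L|$ by (C2). By (A2), $\max_i|(\alpha_n-\alpha)^\top L_i|=o_P(1)$. Together with (A5), this gives, uniformly in $i$,

$$\widehat\rho_i-\rho_i=\{1+o_P(1)\}\,\dot\rho_i^\top(\alpha_n-\alpha)=o_P(1),\qquad \widehat U_i=\{1+o_P(1)\}U_i.\tag{A7}$$

The law of large numbers now gives $\theta_n\to\theta$ in probability. The first term of (A6) equals

$$\begin{aligned}&\mathbb P_n(U+\omega\theta^\top L)+\mathbb P_n\Big[(\widehat\rho-\rho)\Big\{\frac{\delta Y}{K(T)}-\theta_n^\top L\Big\}\Big]+(\theta_n-\theta)^\top\mathbb P_n(\omega L)\\&\qquad=\mathbb P_n(U+\omega\theta^\top L+\kappa^\top\phi_\alpha)+o_P(n^{-1/2}).\end{aligned}\tag{A8}$$

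Here we used (A7), $E\{\delta/K(T)\mid Z\}=1$ and $E(\omega L)=0$.

### A.4 The inner product

*Removing the hats.* The difference between the integrand of $\widehat e$ and $B_r$ is bounded in norm. By (A5), that norm tends to zero in probability for each $r$. So $E\|\widehat e-e(\tau)\|^2\to0$ by (A1). We also have $\|U\|=O_P(n^{1/2})$, and $\|\widehat U-U\|=o_P(n^{1/2})$ by (A7). By (A3) and the Cauchy–Schwarz inequality,

$$\widehat U^\top\widehat e=U^\top e(\tau)+o_P(n^{1/2}).$$

*Integration by parts.* Since $d(1/K)=d\Lambda/K$,

$$u_i(r):=b_i-\int_0^r\frac{b_i\,dM_i}{K}=\frac{b_i\{1-N^C_i(r)\}}{K(r\wedge\widetilde T_i)}.$$

Thus $u(\tau)=U$, and $u_i(r-)=b_i/K(r)$ for patients at risk at $r$. The product rule for $u^\top e$ reads

$$U^\top e(\tau)=\int\frac{(B_rb)^\top dM}{K(r)}-\int\frac{\{b\,e(r-)\}^\top dM}{K(r)}-\sum_j\int\frac{b_j(B_r)_{jj}}{K(r)}\,dN^C_j.\tag{A9}$$

Put $b^*=\max_i|b_i|$, which is $\mathcal F_0$-measurable. Given $\mathcal F_0$, the second term has second moment at most $c(b^*)^2$, by (A1) and (A3). The third has mean absolute value at most $cb^*$, because the $(B_r)_{jj}$ are nonnegative with sum at most $c$. By (A2), both terms are $o_P(n^{1/2})$.

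*Least squares at a fixed time.* It remains to replace $B_rb/K(r)$ by $h(r)$. We show that

$$\int E\|B_r\xi-h(r)\|^2\,d\Lambda(r)=o(n)\qquad\text{for }\xi=b/K(r)\text{ and for }\xi=U.\tag{A10}$$

Fix $r$ with $P(T\ge r)>0$; otherwise the integrand is zero. Both choices of $\xi$ satisfy $E\xi^2\le c$ and $E(J_r\xi\mid Z)=I(T\ge r)\,b$. Their $L^2(P)$ projections on the regressors $X=J_r$ and $X=(J_r,J_rW_r)$ are therefore, respectively,

$$J_r\,m(r)/K(r)\qquad\text{and}\qquad J_r\{m(r)/K(r)+\gamma(r)^\top(W_r-\overline w_r)\}.$$

Combining these with weights $1-1/K(r)$ and $1/K(r)$ gives $h(r)$. In particular, $Eh(r)^2\le c$. The same combination of the sample projections $\Pi_r\xi$ and $Q_r\xi$ is $B_r\xi$.

For either $X$, the sample projection minus the population projection is the sample projection of the population residual $\varepsilon$. Delete almost surely redundant coordinates of $X$, so that $E(XX^\top)$ is nonsingular. Since $E(\varepsilon X)=0$, the squared norm of this difference, divided by $n$, is

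$$(\mathbb P_n\varepsilon X)^\top(\mathbb P_nXX^\top)^{-}(\mathbb P_n\varepsilon X)\longrightarrow0\quad\text{almost surely}.$$

It is bounded by $\mathbb P_n\varepsilon^2$, which is uniformly integrable in $n$ and has mean at most $c$. Hence $n^{-1}E\|B_r\xi-h(r)\|^2$ tends to zero and is at most $c$. Dominated convergence proves (A10).

By (A1) and (A10), the first term of (A9) is $\sum_i\int h_i\,dM_i+o_P(n^{1/2})$. With (A6) and (A8), this gives

$$\widehat\psi-\psi=\mathbb P_n\phi+o_P(n^{-1/2}).$$

All terms of $\phi$ are square integrable. We have $EU=Eb=\psi$, and the remaining random terms in (2) have mean zero. The ordinary central limit theorem gives the normal limit.

### A.5 The variance estimator

By the law of large numbers, it suffices to show that $\|\widehat\phi-\phi\|=o_P(n^{1/2})$. For the terms outside the integral in (2), this follows from the uniform approximations of Section A.3, the consistency of $\widehat\psi$ and $\theta_n$, and the law of large numbers.

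With $x=\widehat h-h$, the integral terms differ, coordinatewise, by

$$\int x\,dN^C-\int x\,d\Lambda_n-\int h\,d(\Lambda_n-\Lambda).\tag{A11}$$

The last integral is $\int h(r)J_r^\top dM/R_r$. By (A1), its mean squared norm is at most $n\int E\{h_1(r)^2/R_r\}\,d\Lambda(r)$, which is $o(n)$ by dominated convergence.

For the first two integrals, put $d\mu=\sum_j(Q_r)_{jj}\,dN^C_j$. Then $d\Lambda_n\le d\mu$ and $E\mu[0,\tau]\le(q+1)\Lambda(\tau)$. The vector $x(r)$ lies in the range of $Q_r$, so $x_j(r)^2\le(Q_r)_{jj}\|x(r)\|^2$. As each $N_j^C$ jumps at most once,

$$\Big\|\int x\,dN^C\Big\|^2+\Big\|\int x\,d\Lambda_n\Big\|^2\le\big(1+\mu[0,\tau]\big)\int\|x\|^2\,d\mu.$$

Now $\widehat h(r)=\{K_n(r-)\Pi_r+H_r\}\widehat U/K_n(r)$. By (A5) and (A7), $\sup_r\|\widehat h(r)-B_rU\|=o_P(n^{1/2})$. It is therefore enough to show that $\int\|B_rU-h(r)\|^2d\mu=o_P(n)$.

If patient $j$ is censored, then $U=U^{(j)}$, where $U^{(j)}$ is $U$ with its $j$th coordinate set to zero. This vector does not involve $C_j$. By independence, $N_j^C$ keeps its compensator when all $C_i$ with $i\ne j$ are added to $\mathcal F_0$, and $U^{(j)}$ is then known at time zero. Hence

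$$\begin{aligned}E\int\|B_rU-h(r)\|^2d\mu&=\int E\sum_j(Q_r)_{jj}\|B_rU^{(j)}-h(r)\|^2\,d\Lambda(r)\\&\le2(q+1)\int\Big\{E\|B_rU-h(r)\|^2+c\,E\max_iU_i^2\Big\}\,d\Lambda(r)=o(n),\end{aligned}$$

by (A10) and (A2). So (A11) has norm $o_P(n^{1/2})$, as required.

Finally, for the coefficients $K_n\gamma_n$ and $K\gamma$, replace by 1 the scalar factors $1/K_n(r)$, $k_r$ and $1/K(r)$ that multiply $H_r$ in the augmentation and in $\widehat h$, $\widehat e$ and $B_r$. Then $B_r=Q_r$, the two weights in the proof of (A10) become 0 and 1, and every other step is unchanged. $\square$
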